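\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newenvironment{msc}{\begin{center}
\begin{minipage}[c]{13.4cm} {\bf MSC 2020:}} {\end{minipage}
\end{center}}

\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The complexity of fractional variational problems\\
depending on indefinite integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the time needed to compute, to within $\eps$, the global infimum of a scalar variational problem whose Lagrangian depends on a Caputo derivative $D^\alpha y$, $0<\alpha<1$, a fractional integral and an indefinite integral. The orders are rational, and the data satisfy fixed growth and gradient bounds. Time $\exp(O(\log^3(1/\eps)))$ always suffices. For the Lagrangian $(D^\alpha y)^2+V(x,y)$ polynomial time suffices, with no convexity assumption on $V$. If $V$ may also depend on the indefinite integral of $D^\alpha y$ then, under the Exponential Time Hypothesis, the general bound is optimal up to the constant in the exponent. This remains true for potentials with uniformly $\gamma$-H\"older gradients, for each $\gamma<1$, whereas a bound on the second derivatives restores polynomial time. The same conditional lower bound holds with no indefinite integral when the square is replaced by $|D^\alpha y|^p$, for any rational $p\neq2$ with $\alpha p>1$.
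\end{abstract}

\begin{msc}
49M25, 26A33, 68Q17, 65Y20.
\end{msc}


\section{Introduction}

Lagrangians that contain an indefinite integral go back to Euler (see \cite{fraser}, and \cite{Gregory} for a modern treatment). Almeida, Pooseh and Torres \cite{APT} brought them into the fractional calculus of variations, a subject begun by Riewe \cite{Riewe}. They derived necessary optimality conditions, showed that these are sufficient under convexity assumptions, and proposed to compute solutions by passing to a classical problem with finitely many additional states. Here we ask how efficiently the global minimum of such a problem can be found, by any method, when those convexity assumptions are dropped.

We recall the operators involved, following \cite{Kilbas}. For $\gamma>0$, the left and right Riemann--Liouville integrals on $[0,1]$ are
$$
I^\gamma f(x)=\frac1{\Gamma(\gamma)}\int_0^x(x-t)^{\gamma-1}f(t)\,dt
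\quad\mbox{and}\quad
I_-^\gamma f(x)=\frac1{\Gamma(\gamma)}\int_x^1(t-x)^{\gamma-1}f(t)\,dt.
$$
Each family is a semigroup in $\gamma$, and $\int_0^1 g\,I^\gamma f\,dx=\int_0^1 f\,I_-^\gamma g\,dx$ for integrable $f$ and bounded $g$. For $0<\alpha<1$, the Caputo derivative of an absolutely continuous function $y$ is $D^\alpha y=I^{1-\alpha}y'$, and $y=y(0)+I^\alpha D^\alpha y$.

A classical problem with a fixed number of states can be solved globally by dynamic programming, at a cost polynomial in the inverse of the accuracy $\eps$ (cf.\ \cite{Chow}). For fractional problems there are many numerical schemes (see, e.g., \cite{Agrawal,Book,Jelicic,Tricaud}). The one in \cite{APT} rests on an expansion from \cite{Atan}. These schemes solve necessary conditions or finite-dimensional programs, and they do not bound the cost of reaching a global minimum in the nonconvex case. It is known that the fractional kernel can be replaced by $O(\log^2(1/\eps))$ exponentials \cite{BM}, and exponential sums are used both for differential equations \cite{GH} and in control \cite{AMP}. Lower bounds on the number of exponential modes needed to reproduce fractional memory appear in \cite{Song}. Such bounds concern one representation of the memory, and leave open what other algorithms can do.

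Our main contribution is to determine the complexity of these problems and to show where polynomial solvability ends. The lower bounds assume the Exponential Time Hypothesis (ETH) \cite{IP}: for some $c>0$, satisfiability of 3-CNF formulas with $m$ variables cannot be decided in time $O(2^{cm})$. For the Lagrangian $|D^\alpha y|^p+V$, where $V$ has bounded gradient and is bounded below, and for $z=\int_0^xD^\alpha y\,dt$, the results are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $V=V(x,y)$ & $V=V(x,y,z)$\\
\hline
$p=2$, bounded second derivatives & polynomial & polynomial\\
$p=2$ & polynomial & $\exp(\Theta(\log^3(1/\eps)))$\\
$p\ne2$, $\alpha p>1$ & $\exp(\Theta(\log^3(1/\eps)))$ & $\exp(\Theta(\log^3(1/\eps)))$\\
\hline
\end{tabular}
\end{center}

The problem and the model of computation are set out in Section~\ref{sec:fund}. In Section~\ref{sec:quad} we reduce problems with quadratic kinetic energy to a minimum cut, using the constructions of \cite{Picard,Ishikawa}. Section~\ref{sec:leg} treats smooth Lagrangians under a uniform Legendre condition, by an idea from indefinite quadratic programming \cite{Vavasis}. The general upper bound, which combines exponential sums with dynamic programming, is proved in Section~\ref{sec:red}. Most of the work goes into the matching lower bound. In Section~\ref{sec:prog} we show that a machine with $O(B)$ bits of its own can store and process of the order of $B^3$ bits in the memory of a fractional operator, using time and precision $2^{O(B)}$. The construction borrows the principle of recirculating delay-line memories, and the use of vanishing moments to separate scales \cite{BCR}. A hierarchy of logarithmically many scales also lies behind the bounds $n^{\Theta(\log n)}$ of Kisfaludi-Bak \cite{KB} for independent sets in hyperbolic disk graphs. In Section~\ref{sec:low} we encode the machine in a potential.


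\section{The fundamental problem}
\label{sec:fund}

Fix rational numbers $\alpha\in(0,1)$, $\beta>0$, $p>1$ and $\Lambda\ge p+1$. As in \cite{APT}, the problem is to minimize
\begin{equation}
\label{funct}
J=\int_0^1L(x,y(x),D^\alpha y(x),I^\beta y(x),z(x))\,dx,
\qquad
z(x)=\int_0^x l(t,y(t),D^\alpha y(t),I^\beta y(t))\,dt,
\end{equation}
over absolutely continuous functions $y:[0,1]\to\R$ with continuous Caputo derivative and
\begin{equation}
\label{bound}
y(0)=0,\qquad y(1)=y_b.
\end{equation}
We denote the infimum by $J^*$. The functions $L(x,y,v,w,z)$ and $l(x,y,v,w)$ are of class $C^1$, and we always assume that
\begin{equation}
\label{H}
|L(0)|,\ |l(0)|,\ |y_b|\le\Lambda,\qquad
L\ge\frac{|v|^p}{\Lambda}-\Lambda,\qquad
|\nabla L|\le\Lambda(1+|v|)^{p-1},\qquad |\nabla l|\le\Lambda.
\end{equation}

\begin{definition}
An algorithm is a deterministic Turing machine that may ask for $y_b$, and for the values of $L$ and $l$ at rational points, to any number of binary places. It solves a class of problems in time $T(\eps)$ if, for every problem in the class and every $\eps=2^{-k}$, $k\ge2$, it returns a number within $\eps$ of $J^*$ after at most $T(\eps)$ steps. Polynomial time means $T(\eps)=\eps^{-O(1)}$.
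\end{definition}

The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters, and on the radius when we work on a ball. We regard $J$ as a function of $v\in L^p(0,1)$, with $y=I^\alpha v$ and $w=I^{\alpha+\beta}v$, and write $\|\cdot\|$ for the $L^p$ norm. Put
$$
\Delta(v)=I^\alpha v(1)-y_b\quad\mbox{if }\alpha p>1,\qquad \Delta(v)=0\quad\mbox{if }\alpha p\le1.
$$
Let $P_n$ be the operator of averaging over each of $n$ equal subintervals of $[0,1]$.

\begin{lemma}
\label{basic}
\begin{enumerate}
\item[(i)] $J$ is Lipschitz on every ball of $L^p$, and $J^*=\inf\{J(v):\Delta(v)=0\}$. One has $|J^*|\le C$, and $J(v)\le J^*+1$ implies $\|v\|\le C$. On every ball, $J^*\le J(v)+C|\Delta(v)|$.
\item[(ii)] For $\gamma\in\{\alpha,\alpha+\beta,1\}$,
$$
\|I^\gamma v-P_nI^\gamma v\|+\|I^\gamma(v-P_nv)\|+|\Delta(v)-\Delta(P_nv)|\le Cn^{-c}\|v\|.
$$
\item[(iii)] If $L$ is convex in $v$ and $l=l_0(x,y,w)+l_1v$ with $l_1$ constant, then $J(P_nv)\le J(v)+Cn^{-c}$ on every ball.
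\end{enumerate}
\end{lemma}

\begin{proof}
Let $p'=p/(p-1)$. The Lipschitz property follows from \eqref{H} and H\"older's inequality. Every $v\in C^1$ with $I^\alpha v(1)=y_b$ gives an admissible $y$, and such $v$ are dense in $\{\Delta=0\}$. For $\alpha p>1$ this holds because $\Delta$ is continuous. For $\alpha p\le1$ it holds because $(1-x)^{\alpha-1}\notin L^{p'}$, so that the functional $v\mapsto I^\alpha v(1)$ is unbounded and has dense level sets. Comparison with a constant $v$ and coercivity give the two bounds. Adding a constant to $v$ gives the last assertion of (i).

The kernel of $I^\gamma$, restricted to $(0,1)$ and extended by zero, has an $L^1$ modulus of continuity $O(t^c)$. Hence $I^\gamma v$ has an $L^p$ modulus of continuity $O(t^c\|v\|)$, which bounds the first term in (ii). The same estimate for $I_-^\gamma$ in $L^{p'}$ bounds the second term by duality. If $\alpha p>1$, the kernel of $I^\alpha$ has an $L^{p'}$ modulus of continuity $O(t^c)$, which bounds the third.

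For (iii), let $\xi=(x,y,w,z)$ correspond to $v$ and $\xi_n$ to $P_nv$. By (ii), the form of $l$ and the bound $\|z'\|\le C$, both $\xi$ and $\xi_n$ are within $Cn^{-c}$ of the step function $P_n\xi$ in $L^p$. Replacing them by $P_n\xi$ changes the two integrals by at most $Cn^{-c}$. Now apply Jensen's inequality on each subinterval.
\end{proof}


\section{Quadratic kinetic energy}
\label{sec:quad}

We begin with Lagrangians that depend neither on $w$ nor on $z$. No convexity in $y$ is assumed.

\begin{theorem}
\label{thm:cut}
Let $p=2$. The problems \eqref{funct}--\eqref{H} with $L=v^2+f(x)v+V(x,y)$ can be solved in polynomial time.
\end{theorem}

\begin{proof}
Let $h=1/n$, $(1-t)^\alpha=\sum a_kt^k$ and $(1-t)^{-\alpha}=\sum b_kt^k$. Thus $a_0=1$, $a_k<0$ for $k\ge1$, and $\sum|a_k|=2$. To a step function $v$ with values $v_0,\dots,v_{n-1}$ we associate $Y\in\R^n$ by the Gr\"unwald--Letnikov formulas
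$$
Y_i=h^\alpha\sum_{j\le i}b_{i-j}v_j,\qquad v_i=h^{-\alpha}\sum_{j\le i}a_{i-j}Y_j,
$$
and we put $J_n(Y)=h\sum_iL(ih,Y_i,v_i)$. For $x=(i+s)h$, $0\le s\le1$, the coefficient of $h^\alpha v_{i-k}$ in $y(x)$ is $((k+s)^\alpha-(k+s-1)_+^\alpha)/\Gamma(\alpha+1)$. This number and $b_k$ are both $(k+1)^{\alpha-1}/\Gamma(\alpha)+O((k+1)^{\alpha-2})$. Since the error is summable, Young's inequality gives
$$
\|y-Y\|\le Ch^\alpha\|v\|,\qquad |y(1)-Y_{n-1}|\le Ch^{\alpha-1/2}\|v\|,
$$
where $Y$ is viewed as a step function. Thus $|J_n(Y)-J(v)|\le Ch^\alpha$ on every ball. Also $J_n(Y)\ge\|v\|^2/\Lambda-\Lambda$, and rounding the $Y_i$ to multiples of $h^2$ changes $v$ by at most $2h$.

Restrict each $Y_i$ to $h^2\Z\cap[-n,n]$. If $\alpha>1/2$, require also that $|Y_{n-1}-y_b|\le Ch^c$, with suitable constants. By Lemma~\ref{basic} and the estimates above, for large $n$ the minimum of $J_n$ over this finite set is $J^*+O(h^c)$. It remains to compute this minimum in time polynomial in $n$.

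We have $\sum_iv_i^2=h^{-2\alpha}\sum_{i,j}G_{ij}Y_iY_j$, where for $i<j$
$$
G_{ij}=\sum_{k=j}^{n-1}a_{k-i}a_{k-j}\le\sum_{k=j}^\infty a_{k-i}a_{k-j}
=\frac1{2\pi}\int_{-\pi}^\pi(2-2\cos\theta)^\alpha\cos((j-i)\theta)\,d\theta.
$$
The inequality holds because the added terms are products of two negative numbers, and the last equality is Parseval's. Now $(1-\cos\theta)^\alpha=1+\sum_{k\ge1}a_k\cos^k\theta$, and the Fourier coefficients of $\cos^k\theta$ are nonnegative. Therefore $G_{ij}\le0$ for $i\ne j$.

Write $Y_i$ as its least allowed value plus $h^2\sum_k\xi_{ik}$, with binary variables $\xi_{i1}\ge\xi_{i2}\ge\cdots$. Any function of a single $Y_i$ is affine in these variables. Their monotonicity can be enforced by adding a large multiple of $\sum\xi_{i,k+1}(1-\xi_{ik})$. We obtain a quadratic polynomial in $O(n^4)$ binary variables whose quadratic coefficients are all nonpositive. We round its coefficients to polynomial precision, keeping their signs. Minimizing such a polynomial is a minimum cut problem in a network with one vertex per variable, a source and a sink \cite{Picard} (cf.\ \cite{Ishikawa}), and this takes polynomial time.
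\end{proof}

\begin{example}
An indefinite integral of $l(t,y)$ that is simply added to the Lagrangian, as in the examples of \cite{APT}, can be removed by Fubini's theorem. For instance, if $z=\int_0^x\sin^2y\,dt$, then
$$
\int_0^1\left[(D^\alpha y-1)^2+z\right]dx=\int_0^1\left[(D^\alpha y-1)^2+(1-x)\sin^2y\right]dx.
$$
The sufficient conditions of \cite{APT} do not apply here, but Theorem~\ref{thm:cut} does.
\end{example}


\section{The Legendre condition}
\label{sec:leg}

We now allow a nonlinear dependence on $w$ and $z$, and ask for one more bounded derivative.

\begin{theorem}
\label{thm:leg}
Let $p=2$. Consider the problems \eqref{funct}--\eqref{H} in which $l=l_0(x,y,w)+l_1v$ with $l_1$ constant, $L$ and $l_0$ are of class $C^2$ with second derivatives bounded by $\Lambda$, and $\partial^2L/\partial v^2\ge1/\Lambda$. These problems can be solved in polynomial time.
\end{theorem}

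\begin{proof}
For a step function $h$ put $N(h)=\|I^\alpha h\|+\|I^{\alpha+\beta}h\|+\|I^1h\|$. The first variations of $y$, $w$ and $z$ in the direction $h$ have norm at most $CN(h)$. The second variation of $z$ is bounded pointwise by $CN(h)^2$. Since $\int_0^1|\partial L/\partial z|\,dx\le C$ on every ball, we have there
$$
\Lambda^{-1}\|h\|^2-C\|h\|N(h)-CN(h)^2\le J''(v)[h,h]\le C\|h\|^2.
$$
If $P_kh=0$, then $N(h)\le Ck^{-c}\|h\|$ by Lemma~\ref{basic}. So for a fixed large $k$, independent of $\eps$, the restriction of $J$ to the step functions in a given ball with prescribed $P_kv$ is convex.

Let $n=\eps^{-O(1)}$ be a large multiple of $k$, and let $R$ be a large constant. By Lemma~\ref{basic}, up to an error $O(\eps)$ it suffices to minimize $J(v)+C|\Delta(v)|$ over the functions $v=\bar v+h$ with $\bar v=P_k\bar v$, $h=P_nh$, $P_kh=0$ and $\|\bar v\|,\|h\|\le R$. We let $\bar v$ run through an $\eps$-net, which has $O(\eps^{-k})$ points. For each $\bar v$ we have to minimize a convex Lipschitz function on a Euclidean ball. The projected subgradient method does this to accuracy $O(\eps)$ in $O(\eps^{-2})$ iterations \cite[Section~3.2]{Nesterov}, and polynomially small errors in the iterations do not affect the bound. Values of $J$ are obtained to any polynomial accuracy by Riemann sums. Its gradient is obtained by difference quotients, because $J''$ is bounded. Finally, replace $\eps$ by $c\eps$.
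\end{proof}


\section{Reduction to classical problems}
\label{sec:red}

For the general problem we follow the plan of \cite{APT} and replace the fractional operators by finitely many classical states. In place of the expansion used there, we use a standard approximation by exponential sums.

\begin{lemma}[cf.\ \cite{BM}]
\label{soe}
Let $0<\gamma<1$ and $n\ge2$. There are $O(\log^2n)$ explicit pairs $\omega_k,\lambda_k\in(0,n^C]$ such that
$$
\int_0^1\Big|\frac{x^{\gamma-1}}{\Gamma(\gamma)}-\sum_k\omega_k\ee^{-\lambda_kx}\Big|\,dx\le\frac Cn.
$$
\end{lemma}

\begin{proof}
We have $\Gamma(1-\gamma)x^{\gamma-1}=\int_\R\exp((1-\gamma)s-x\ee^s)\,ds$. The integrand is analytic and decays in the strip $|\mathrm{Im}\,s|\le\pi/3$, and its $L^1$ norms on horizontal lines are at most $Cx^{\gamma-1}$. The trapezoidal rule with step $1/\log n$ therefore has error at most $Cx^{\gamma-1}/n$ \cite[Theorem~5.1]{TW}. As a function of $x\in(0,1)$, the integrand has $L^1$ norm at most $\min\{\ee^{(1-\gamma)s},\ee^{-\gamma s}\}$. Hence the nodes with $|s|>C\log n$ can be discarded.
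\end{proof}

\begin{theorem}
\label{thm:up}
The problems \eqref{funct}--\eqref{H} can be solved in time $\exp(O(\log^3(1/\eps)))$.
\end{theorem}

\begin{proof}
Let $M$ be a large integer and $n=M^{C_0}$, where $C_0$ is a large integer constant. Let $\mathcal V$ be the set of step functions on $n$ equal intervals with values in $n^{-1}\Z\cap[-M,M]$. We first show that some $v\in\mathcal V$ satisfies
\begin{equation}
\label{disc}
J(v)\le J^*+CM^{-c},\qquad|\Delta(v)|\le CM^{-c}.
\end{equation}

Take $v_0$ with $\Delta(v_0)=0$ and $J(v_0)\le J^*+1/M$. Let $v_1$ equal $v_0$ where $|v_0|\le M$, and $0$ elsewhere. For $1\le r<p$, the $L^r$ norm of $v_0-v_1$ is at most $CM^{1-p/r}$. Taking $r$ close to $p$, we see that $y$, $w$ and $z$ change by $O(M^{-c})$ in $L^p$, and $\Delta$ changes by $O(M^{-c})$. The set $\{|v_0|>M\}$ has measure $O(M^{-p})$. On it the old integrand is at least $-\Lambda$, and the new one is at most $C(1+|y|+|w|+|z|)$. So $v_1$ satisfies \eqref{disc}.

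Next divide $[0,1]$ into $M$ equal blocks, and let $v_2$ be the nondecreasing rearrangement of $v_1$ on each block. Since $P_Mv_1=P_Mv_2$, Lemma~\ref{basic}(ii) shows that the two triples $(x,y,w)$ are within $CM^{-c}$, in $L^p$, of one triple that is constant on the blocks. With these arguments frozen, the integral of $l$ over a block depends only on the distribution of $v$ there. Hence the two functions $z$ differ uniformly by $O(M^{-c})$. The same argument, applied to $L$, shows that $v_2$ satisfies \eqref{disc}. By monotonicity, the $L^1$ norm of $v_2-P_nv_2$ is at most $2M^2/n$. Rounding $P_nv_2$ gives the required element of $\mathcal V$.

We apply Lemma~\ref{soe} to $\alpha$ and to the fractional part of $\alpha+\beta$, if it is nonzero, and we represent the integer part by ordinary integrations. For $v\in\mathcal V$, the functions $y$ and $w$ are then given, up to a uniform error $O(M/n)$, by linear combinations of the components of the solution of
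$$
q'=Aq+bv,\qquad q(0)=0.
$$
This system has dimension $O(\log^2n)$. All coefficients, and $\|\ee^{xA}\|$ for $0\le x\le1$, are bounded by $n^C$.

On each of the $n$ intervals we advance $q$ by the exact formula, advance $z$ and the cost by the rectangle rule, and round to multiples of $n^{-C_1}$, with $C_1$ large. The functions $y$, $w$, $z$ are $\alpha$-H\"older with constant $CM$, and $z$ enters neither the equation for $q$ nor $l$. So the computed values of $J(v)$ and $\Delta(v)$ have errors at most $M^Cn^{-\alpha}\le1/M$, for every $v\in\mathcal V$.

The rounded pair $(q,z)$ takes at most $n^{O(\log^2n)}$ values, and the computed cost is additive along the intervals. A shortest path computation therefore finds, in time $\exp(O(\log^3n))$, the least computed cost among the $v\in\mathcal V$ whose computed $|\Delta|$ is at most $CM^{-c}$. By \eqref{disc} and Lemma~\ref{basic}(i), this cost is $J^*+O(M^{-c})$. It remains to take $M=\eps^{-O(1)}$ large enough.
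\end{proof}

\begin{remark}
For $\alpha=1$ and integer $\beta$ the dimension of $q$ is bounded, and the same proof gives polynomial time. In the fractional case, $L$ and $l$ are needed only on a grid of polynomial size, and the cost of each $v\in\mathcal V$ can be computed in polynomial time. So the problems would be solvable in polynomial time if $\mathrm P=\mathrm{NP}$. An unconditional superpolynomial lower bound would therefore prove $\mathrm P\ne\mathrm{NP}$.
\end{remark}


\section{Programs with fractional memory}
\label{sec:prog}

In this section time is discrete. Fix a rational $\nu\in(0,1)$, and let $\kappa(t)=t^{-\nu}$ for $t>0$ and $\kappa(t)=0$ for $t\le0$. For sequences on $\Z$ we write $*$ for convolution and $\nabla f(t)=f(t)-f(t-1)$. Given an integer $d\ge1$ and an even integer $Q\ge Q_0$, put
\begin{equation}
\label{param}
K=Qd,\qquad q=2K,\qquad\sigma=Q^3d,\qquad\rho=Q^{1000}.
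\end{equation}
The constant $Q_0$ is large and depends only on $\nu$. In particular, factors $C^K$ can be absorbed in $Q^{K/2}$.

Think of time as divided into slots of length $\sigma$. The first lemma provides $d$ signals that can be sent at the beginning of a slot. They can be read separately $Q$ slots later, and they are almost invisible to the reader in every other slot.

\begin{lemma}
\label{filter}
There are explicit sequences $\varphi_1,\dots,\varphi_d$ and a number $g\ge Q^{-211K}$ with the following properties. The sequences $\varphi_j$ and $\psi_j=\nabla^q\varphi_j$ are supported in $[0,\sigma/4)$, $\sum_j\|\varphi_j\|_1\le1$, $\sum_j\|\psi_j\|_1\le1$, and for $1\le i\le d$
\begin{equation}
\label{filt}
\sum_{k\ge0}\sum_{j=1}^d\Big|g^{-1}\nabla^q(\kappa*\psi_j)\big(k\sigma+\tfrac\sigma2+i\big)-\delta_{kQ}\delta_{ij}\Big|\le\frac{2^{-K}}{10}.
\end{equation}
\end{lemma}

\begin{proof}
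Let $r_{ki}=k+\frac12+i/\sigma$. Fix $j$, put $r_*=r_{Qj}\le2Q$, and define
$$
F_j(r)=\Big(\frac{r_*}r\Big)^{4K+\nu}\prod_s\frac{r_*}{s-r_*}\Big(\frac sr-1\Big),
$$
where $s$ runs through the $64K-1$ points $r_{ki}\ne r_*$ with $0\le k<64Q$ and $1\le i\le d$. Then $F_j(r_{ki})=\delta_{kQ}\delta_{ij}$ for $k<64Q$.

We claim that $\prod_sr_*/|s-r_*|\le\ee^{9K}$. The factors with $k=Q$ contribute
$$
\frac{(r_*\sigma)^{d-1}}{(j-1)!\,(d-j)!}\le\frac{(4Q^4d)^{d-1}}{(d-1)!}\le(4\ee Q^4)^d\le\ee^K.
$$
Every other factor is at most $4Q/|k-Q|$. Since $(4Q)^n/n!\le\ee^{4Q}$ for all $n$, these factors contribute at most $\ee^{8Qd}$. This proves the claim. For $r\ge64Q$ we have $|s/r-1|\le1$, and so
\begin{equation}
\label{tail}
\sum_{k\ge64Q}\sum_j|F_j(r_{ki})|\le d\,\ee^{9K}\sum_{k\ge64Q}\Big(\frac{2Q}k\Big)^{4K}\le65K\,\ee^{9K}32^{-4K}\le65K\,2^{-7K}.
\end{equation}
Moreover, $F_j(r)=r^{-\nu}\sum_np_nr^{-n}$, where $p_n=0$ unless $4K\le n<68K$, and
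$$
\sum_n|p_n|\le(2Q)^{4K+1}\ee^{9K}(65Q)^{64K}\le Q^{69K}.
$$

Write $(1-x)^{-\nu}=\sum b_nx^n$, so that $\nu/n\le b_n\le1$ for $n\ge1$. Let $M=136K$, so that $\sigma/M=Q^2/136$. Let $\chi_j$ be the sequence supported in $[0,M)$ with moments
$$
\sum_t\chi_j(t)(t/\sigma)^n=p_n/b_n,\qquad0\le n<M.
$$
This system is solved by the Lagrange polynomials for the nodes $t/M$. The sum of the absolute values of all their coefficients is at most $\sum_t(2M)^{M-1}/(t!\,(M-1-t)!)\le(4\ee)^M$. Hence
$$
\|\chi_j\|_1\le(4\ee)^M\sum_n\Big(\frac\sigma M\Big)^n\frac{|p_n|}{b_n}\le\Big(\frac\sigma M\Big)^{68K}Q^{70K}\le Q^{206K}.
$$
For $r=r_{ki}$ expand $(r-t/\sigma)^{-\nu}$ in powers of $t/(\sigma r)$ and sum against $\chi_j$. The terms with $n<M$ give $F_j(r)$. Since $r\ge1/2$, the others give
$$
|\sigma^\nu(\kappa*\chi_j)(\sigma r)-F_j(r)|\le4\|\chi_j\|_1\Big(\frac M{\sigma r}\Big)^M
\le4Q^{70K}\Big(\frac{136}{Q^2}\Big)^{68K}r^{-M}\le Q^{-60K}(2r)^{-M}.
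$$
The sum of these errors over $k$ and $j$ is at most $2dQ^{-60K}$.

The moments of $\chi_j$ of order less than $4K=2q$ vanish. Therefore $\chi_j=\nabla^{2q}\tilde\varphi_j$, with $\tilde\varphi_j$ supported in $[0,M-2q)$ and
$\|\tilde\varphi_j\|_1\le\binom{M+2q}{2q}\|\chi_j\|_1\le Q^{207K}$.
Put $\varphi_j=Q^{-210K}\tilde\varphi_j$ and $g=Q^{-210K}\sigma^{-\nu}$. The bounds on the supports, the norms and $g$ follow. Since $g^{-1}\nabla^q(\kappa*\psi_j)=\sigma^\nu\kappa*\chi_j$, the last error estimate and \eqref{tail} give \eqref{filt}.
\end{proof}

We next describe a machine that emits pulses $c(t)$ and receives approximate samples of $\kappa*c$.

\begin{definition}
A program of type $(B,d)$ has finitely many cells. Each holds an element of $\mathbb W=2^{-B}\Z\cap[-2^B,2^B)$, initially $0$. Among them are $d$ input cells, $d$ output cells and a flag.

An operation overwrites one cell, either with a tabulated function of at most four cells or with the next bit of a string called the witness. A step is a fixed list of at most $100d^2$ operations, which together involve at most $20d$ cells.

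The program runs for $N$ ticks. Tick $n$, $0\le n<N$, covers the instants $nd,\dots,nd+d-1$. At its beginning, the contents of the output cells, clipped to $[-1,1]$, become the pulses $c(t)$ at these instants, and the input cells are overwritten with samples $s(t)\in\mathbb W$ for the preceding $d$ instants. Then two steps, which may depend on $n$, are executed. We set $c(t)=0$ for $t<0$.

A run is $\eta$-accurate if all its samples satisfy $|s(t)-(\kappa*c)(t)|\le\eta$. The program verifies a 3-CNF formula $\Phi$ with tolerance $\eta$ if, in every $\eta$-accurate run, the flag ends with the value $1$ exactly when the witness satisfies $\Phi$.
\end{definition}

The next lemma moves cells into the fractional memory. The type of the program is preserved, so the lemma can be iterated. For fixed $Q$, the slowdown and the loss of tolerance are constants independent of $d$. This is the source of the sharp exponent.

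\begin{lemma}
\label{evict}
With the notation \eqref{param}, let $10K\log_2\rho\le B\le50K\log_2\rho$. Suppose that a program $\cP$ of type $(B,d)$, with $R$ cells and $N\le\rho^K$ ticks, verifies $\Phi$ with a tolerance $\eta\in[\rho^{-K},\rho^{-K/2}]$. Then $\Phi$ is verified with tolerance $\eta'=\eta/\rho^2$ by a program $\cP'$ of the same type, with $\rho N$ ticks and at most
$$
\max\{R-d\sqrt Q,\ 34d\}
$$
cells. It can be computed in time polynomial in $2^B$ and the size of $\cP$.
\end{lemma}

\begin{proof}
The program $\cP'$ simulates $\cP$, and the instant $t$ of $\cP$ corresponds to the instant $\rho t$ of $\cP'$. Tick $n$ of $\cP$ thus corresponds to $\rho$ ticks of $\cP'$, which we call period $n$. Slot $k$ consists of the instants in $[k\sigma,(k+1)\sigma)$. A slot has $Q^3$ ticks and a period has $Q^{997}$ slots.

\emph{The pulses.} A digit is an element of $2^{-K}\Z\cap[0,1)$. In slot $k$ the program transmits digits $a_{k1},\dots,a_{kd}$, which are zero for $k\le0$. Let $c$ be the pulses of the simulated program, and put $\tilde c(\rho t)=c(t)$, with $\tilde c=0$ off $\rho\Z$. The pulses of $\cP'$ are
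$$
c'=\tfrac12(\tilde c+u),\qquad u(t)=\sum_{k,j}a_{kj}\psi_j(t-k\sigma).
$$
Both $\tilde c$ and $u$ are bounded by $1$. We consider an $\eta'$-accurate run with samples $s'$, and ignore rounding for the moment.

During period $n$ write $\tilde c=\tilde c_0+\tilde c_1$ and $u=u_0+u_1$, where the subscript $0$ marks the part that precedes period $n-1$. For $r>\rho d$ we have $|\nabla^q\kappa(r)|\le q!\,(r-q)^{-q}\le(2q/r)^q$, and therefore
$$
E:=\sum_{r>\rho d}|\nabla^q\kappa(r)|\le\rho d\,(4Q/\rho)^{2K}\le\rho^{-3K/2}.
$$
The sequence $u_0$ is the $q$th difference of a sequence that is bounded by $1$ and supported before period $n-1$. Hence, for $t$ in period $n$,
\begin{equation}
\label{old}
|\nabla^q(\kappa*\tilde c_0)(t)|\le E,\qquad|(\kappa*u_0)(t)|\le E.
\end{equation}

\emph{Reading the digits.} In slot $k$, for $t=k\sigma+\sigma/2+i$ and $1\le i\le d$, the program computes
\begin{equation}
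\label{read}
g^{-1}\nabla^q\big(2s'-\kappa*\tilde c_1\big)(t).
\end{equation}
By \eqref{old}, this differs from $g^{-1}\nabla^q(\kappa*u)(t)$ by at most $(2^{q+1}\eta'+E)/g$. This is less than $2^{-K}/10$, because $\eta'\le Q^{-500K}$. Later slots do not contribute to $\kappa*u$ at the instants involved. So, by \eqref{filt}, the number \eqref{read} is within $2^{-K}/5$ of $a_{k-Q,i}$. Rounding to the nearest digit recovers $a_{k-Q,i}$ exactly.

\emph{The samples of $\cP$.} For an instant $t$ in tick $n$ of $\cP$, the program computes
\begin{equation}
\label{sample}
s(t)=\rho^\nu\big(2s'-\kappa*u_1\big)(\rho t).
\end{equation}
Since $(\kappa*\tilde c)(\rho t)=\rho^{-\nu}(\kappa*c)(t)$, we get from \eqref{old} that
$$
|s(t)-(\kappa*c)(t)|\le\rho(2\eta'+E)\le\eta/2.
$$
For $t<0$ we take $s(t)=0$.

\emph{Rounding.} The pulses and the numbers \eqref{read} and \eqref{sample} are accumulated by operations that add a fixed multiple of one cell to another, with error at most $2^{-B}\le\rho^{-10K}$. There are at most $\rho^{K+1}d$ instants, and $2^{q+1}/g\le Q^{212K}$. Hence all intermediate values are at most $\rho^{2K}$ in absolute value, and no overflow occurs. The total effect of rounding on \eqref{read} or \eqref{sample}, including the rounding of all earlier pulses, is at most $\rho^{2K}2^{-B}\le\rho^{-8K}$. Thus the digits are still recovered exactly, and the samples $s$ are $\eta$-accurate.

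\emph{Storing cells.} Unless they are deliberately changed, the digits read in slot $k$ are transmitted again in slot $k+1$. So $(Q+1)d$ digits circulate, and each passes through the cells of $\cP'$ once in every cycle of $Q+1$ slots. The two's complement code of an element of $\mathbb W$ fits in $\ell=\lceil(2B+1)/K\rceil\le C\log Q$ digits. We can therefore keep in circulation the contents of
$$
d\lfloor(Q+1)/\ell\rfloor\ge d(\sqrt Q+31)
$$
cells. We remove this many cells of $\cP$, other than its input cells, output cells and flag, or all such cells if there are fewer.

A step of $\cP$ is simulated with $20d$ buffer cells. During one cycle, the removed cells that the step involves are copied into buffers, digit by digit. The step is then executed, with the buffers in place of those cells. During another cycle, the digits of the buffers replace the corresponding circulating digits.

\emph{Schedule and counts.} In the first tick of period $n$ the sums \eqref{sample} for tick $n-1$ are completed. They are then copied into the input cells of $\cP$. The two steps of tick $n$ are simulated next. Finally the clipped output cells of $\cP$ are saved as its pulses for tick $n+1$. All this takes at most $4(Q+2)+2$ slots, and so ends before the last slot of the period.

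At any time we need the saved pulses of at most three consecutive ticks of $\cP$, and the partial sums \eqref{sample} of at most three. Indeed, each value of $u$ is entered in the sums for its own period and for the next one as soon as it is computed, which is one tick before it is emitted. These data take $6d$ cells. We also need $2d$ new input and output cells, $2d$ cells for the outgoing digits and the sums \eqref{read}, $d$ scratch cells and the $20d$ buffers. This makes $31d$ new cells, and the bound on the number of cells follows.

The steps of $\cP$ are executed as second steps of suitable ticks of $\cP'$. All other work is done in first steps. A first step involves the $11d$ new cells that are not buffers, the $2d$ input and output cells of $\cP$, and at most $d$ buffers. It takes at most $d(4d+4)$ operations to form $d$ pulses and update the sums, and $2d^2$ for the terms of \eqref{read} that contain $\tilde c_1$. Copying, clearing and rounding take at most $20d$ more. So these are legitimate steps. The tables have size $2^{O(B)}$, and their coefficients are explicit.

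Every $\eta'$-accurate run of $\cP'$ thus contains an $\eta$-accurate run of $\cP$, with the same witness and the same flag.
\end{proof}

\begin{theorem}
\label{thm:prog}
Let $\Phi$ be a 3-CNF formula with $m$ variables and no repeated clauses, where $m$ is large. In time $2^{O(m^{1/3})}$ one can compute a program of type $(B,1)$, with $B=O(m^{1/3})$, at most $34$ cells and $N\in[m,2^{B/10}]$ ticks, that verifies $\Phi$ with tolerance $2^{-B/10}$.
\end{theorem}

\begin{proof}
Let $Q\ge Q_0$ be a fixed power of two and $d=\lceil m^{1/3}\rceil$. With the notation \eqref{param}, put $b=K\log_2\rho$ and $B=50b$. We start from the program of type $(B,d)$ that stores the witness, $K$ bits to a cell, and then checks one clause in each tick. It has $\lceil m/K\rceil+2d+2$ cells and between $m$ and $30m^3$ ticks. It ignores its samples, so it verifies $\Phi$ with tolerance $\rho^{-K/2}$. Apply Lemma~\ref{evict} $K/4$ times. Since $m/K\le dK/4$, we obtain a program with at most $34d$ cells, at most $\rho^{K/2}=2^{b/2}$ ticks, and tolerance $\rho^{-K}=2^{-b}$.

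We convert this program to type $(B,1)$ by a simpler simulation, with no circulating digits. Let $S=300d$, and let the instant $t$ correspond to $St$. The pulse $c(t)$ is emitted at the instant $St$, and $s(t)$ is $S^\nu s'(St)$, rounded. A period now has $300d^2$ ticks. First steps emit the pulses and record the samples, using $6d+2$ new cells as before. Second steps carry out, one at a time, the $2d$ copies and the at most $200d^2$ operations of the simulated tick. For large $m$, the new program has at most $42d$ cells and $2^b$ ticks, and it verifies $\Phi$ with tolerance $2^{-2b}$.

Finally we use Lemma~\ref{evict} with $d$ replaced by $1$. Choose an even $Q_1$ such that, with $K_1=Q_1$ and $\rho_1=Q_1^{1000}$, one has $4b\le K_1\log_2\rho_1\le5b$. Then $B$ lies in the range required by the lemma. The number of ticks is at most $\rho_1^{K_1/4}$, and we may lower the tolerance to $\rho_1^{-K_1/2}$. Apply the lemma $\lfloor K_1/4\rfloor$ times. Since $K_1\ge cd/\log d$, we have $\lfloor K_1/4\rfloor\sqrt{Q_1}\ge42d$ for large $m$, so at most $34$ cells remain. The number of ticks is at most $\rho_1^{K_1/2}\le2^{B/10}$, and the tolerance is at least $\rho_1^{-K_1}\ge2^{-B/10}$.
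\end{proof}


\section{Lower bounds}
\label{sec:low}

We return to continuous time. A run of the program will be represented by one scalar function, which is confined to a prescribed set and has a small fractional derivative on prescribed intervals.

\begin{lemma}
\label{tracks}
Let $\nu\in(0,1)$ be rational, and let $\Phi$ be as in Theorem~\ref{thm:prog}. In time $2^{O(m^{1/3})}$ one can compute integers $m\le N\le A=2^{O(m^{1/3})}$, a finite union $\cS\subset[0,1]\times[-A,A]$ of closed rectangles and segments, and $N$ intervals $U_n$ of a common length $\omega\ge1/A$, whose concentric doubles $U_n'$ are disjoint subsets of $(0,1)$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, there is a Lipschitz function $Y$ with graph in $\cS$ such that $Y(0)=0$, $|Y'|\le A$, $|D^\nu Y|\le A$, and $|D^\nu Y|\le N^{-5}$ on every $U_n'$. Either one of the conditions $Y(1)=0$ and $D^\nu Y(1)=0$ can be imposed in addition.
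\item[(b)] Let $h\in L^1(0,1)$, and suppose that $Y=I^\nu h$ is continuous, with every point of its graph at distance less than $1/A$ from $\cS$. If $\Phi$ is unsatisfiable, then $\int_{U_n}|h|\,dx>\omega$ for some $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the program of Theorem~\ref{thm:prog}, and put $\eta=2^{-B/10}$. A configuration $\xi$ in layer $n$ consists of the cell contents before tick $n$, the sample to be delivered in that tick, and a number $S(\xi)\in2^{-B}\Z\cap[-n,n]$ that records the sum of the earlier pulses. Layer $0$ contains only the zero configuration. Layer $N$ contains only configurations with flag $1$.

A move $e$ at tick $n$ consists of a configuration $e^-$ in layer $n$, the witness bits read in that tick, and a sample $s(e)\in\mathbb W$ for the instant $n$. It determines the next configuration $e^+$, which is required to lie in layer $n+1$. There are at most $H=2^{100B}$ configurations and moves for each $n$. The formula $\Phi$ is satisfiable if there are moves $e_0,\dots,e_{N-1}$ with $e_n^-=e_{n-1}^+$ and $|s(e_n)-(\kappa*c)(n)|\le\eta$, where $c(n)=S(e_n^+)-S(e_n^-)$. Conversely, if $\Phi$ is satisfiable, such moves exist with $2^{-B-1}$ in place of $\eta$.

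Fix an integer $k$ such that $k\nu$ and $k(1-\nu)$ are integers not less than $10$. Put
$$
\theta=H^{-5},\qquad\delta_1=H^{-k},\qquad\delta_2=\delta_1^k,\qquad\delta_3=\delta_2^k,\qquad\tau=\delta_3^k.
$$
Number the configurations in each layer by $i(\xi)=0,1,\dots$, and define
$$
\lambda(\xi)=S(\xi)+\theta\,i(\xi),\qquad
f(e)=\delta_1^{-\nu}\big(\lambda(e^+)-\lambda(e^-)\big)+s(e),\qquad
\lambda(e)=\lambda(e^+)-\delta_2^\nu f(e).
$$
The levels $\lambda(\xi)$ of one layer are at least $\theta$ apart. Also $|f(e)|\le3/\delta_1$, and so $|\lambda(e)-\lambda(e^+)|\le\delta_1^8$. For moves with the same $e^+$, two values of $f$ are equal or at least $2^{-B}$ apart. Hence the corresponding levels $\lambda(e)$ are equal or more than $2\tau$ apart.

We work first on $[0,T]$, where $T=N+1$. For $0\le n<N$, the set $\cS$ contains
\begin{gather*}
[n,n+\tau]\times[-H,H],\qquad[n+\tau,n+\delta_1]\times\{\lambda(\xi)\},\\
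[n+\delta_1,n+\delta_1+\tau]\times[\lambda(\xi)-\tfrac\theta4,\lambda(\xi)+\tfrac\theta4],\qquad
[n+\delta_1+\tau,n+1]\times\{\lambda(e)\},
\end{gather*}
for all $\xi$ in layer $n+1$ and all moves $e$ at tick $n$. Its only other piece is $[N,T]\times[-H,H]$. Let $U_n$ have centre $n+\delta_1+\delta_2$ and radius $\delta_3$.

Take any moves $e_0,\dots,e_{N-1}$, one at each tick, and put $\lambda_n=\lambda(e_n^+)$ and $\lambda_{-1}=0$. Let $\bar Y$ be the step function equal to $\lambda_n$ on $[n,n+\delta_1)$, to $\lambda(e_n)$ on $[n+\delta_1,n+1)$, and to $0$ for negative times. The derivative $\bar u(x)$ of $\int_0^x\kappa(x-t)\bar Y(t)\,dt$ is the sum of the jumps of $\bar Y$, each multiplied by $\kappa(x-t)$, where $t$ is the time of the jump. For $x\in U_n'$, the jump at $n+\delta_1$ contributes $-f(e_n)+O(\delta_1)$, and the jump at $n$ contributes $\delta_1^{-\nu}(\lambda_n-\lambda_{n-1})+O(\delta_1)$. Adding the earlier jumps, we get
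$$
\bar u(x)=\delta_1^{-\nu}\big(\lambda(e_n^-)-\lambda_{n-1}\big)+\sum_{j<n}(\lambda_j-\lambda_{j-1})\kappa(n-j)-s(e_n)+O(H^2\delta_1).
$$
If $e_n^-\ne e_{n-1}^+$, the first term has absolute value at least $H^5$, while the others are $O(H)$. If the moves are consecutive, the first term vanishes and $\lambda_j-\lambda_{j-1}=c(j)+O(H^{-4})$. In that case
\begin{equation}
\label{test}
\bar u(x)=(\kappa*c)(n)-s(e_n)+O(H^{-3}),\qquad x\in U_n'.
\end{equation}

Suppose that $\Phi$ is satisfiable, and take consecutive moves with sample errors at most $2^{-B-1}$. Obtain $Y$ from $\bar Y$ by replacing each jump with a linear ramp of duration $\tau$. Extend $Y$ linearly to $[N,T]$ so that $Y(T)=0$, or so that $D^\nu Y(T)=0$. In both cases the slope is $O(N)$. The graph of $Y$ lies in $\cS$. Put $u=\Gamma(1-\nu)D^\nu Y$. Then $|Y'|,|u|\le H^C$, and $u-\bar u=O(H\tau\delta_2^{-2})$ on $U_n'$. By \eqref{test}, $|u|\le2^{-B}$ on every $U_n'$.

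Conversely, let $Y=I^\nu h$ be continuous, with graph at distance less than $\tau$ from $\cS$, and put $u=\Gamma(1-\nu)h$. By continuity, $Y$ stays within $\theta/4+\tau$ of a single level $\lambda(\xi)$ on $[n+2\tau,n+1-\tau]$. It is within $\tau$ of this level on $[n+2\tau,n+\delta_1-\tau]$. On $[n+\delta_1+2\tau,n+1-\tau]$ it is within $\tau$ of a single level $\lambda(e_n)$, with $e_n^+=\xi$. For these moves, $|Y-\bar Y|\le\tau$ on $[0,N]$ outside a set of measure $6N\tau$, on which $|Y-\bar Y|\le3H$. Therefore
$$
\Big|\int_0^x(u-\bar u)\,dt\Big|=\Big|\int_0^x\kappa(x-t)(Y-\bar Y)(t)\,dt\Big|\le CH^2\tau^{1-\nu}\le\delta_3^9,\qquad0\le x\le N.
$$
So the means of $u$ and $\bar u$ over $U_n$ differ by at most $\delta_3^8$. Suppose that the mean of $|u|$ over every $U_n$ is at most $\eta/2$. Then the moves are consecutive, and by \eqref{test} their samples are $\eta$-accurate. Hence $\Phi$ is satisfiable.

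Finally, rescale $[0,T]$ to $[0,1]$, and multiply $Y$ by a rational constant chosen so that the new $D^\nu Y$ is $u$ times a factor in $[2/\eta,4/\eta]$. Since $4\cdot2^{-B}/\eta\le2^{-B/2}\le N^{-5}$, both assertions follow, with $A$ a fixed power of $H$.
\end{proof}

We now consider the functionals
\begin{equation}
\label{hard}
J=\int_0^1\big[\,|D^\alpha y(x)|^p+V(x,y(x),z(x))\,\big]\,dx,\qquad z(x)=\int_0^xD^\alpha y(t)\,dt,
\end{equation}
subject to \eqref{bound}, where
\begin{equation}
\label{norm}
|y_b|\le1,\qquad|V(0)|\le1,\qquad V\ge-1,\qquad|\nabla V|\le1.
\end{equation}
These problems satisfy \eqref{H}, and their Lagrangians are strictly convex in $v$.

\begin{theorem}
\label{thm:low}
Let $\alpha\in(0,1)$ and $p>1$ be rational, and let $0<\gamma<\min\{1,p-1\}$. Consider the problems \eqref{hard}--\eqref{norm} in which $V$ is of class $C^2$ and $\nabla V$ has $\gamma$-H\"older constant at most $1$. Assume ETH.
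\begin{enumerate}
\item[(i)] There is $c>0$ such that no algorithm solves these problems in time $O(\exp(c\log^3(1/\eps)))$.
\item[(ii)] If $p\ne2$ and $\alpha p>1$, the same holds for the subclass in which $V$ does not depend on $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given $\Phi$, apply Lemma~\ref{tracks}, with $\nu=1-\alpha$ in case (i) and $\nu=\alpha$ in case (ii). Let $a:[0,1]\to[0,1]$ equal $1$ on the $U_n$, vanish outside the $U_n'$, and be linear in between. Let $W=\min\{1,\mathrm{dist}(\cdot,\cS)\}$. Suppose that $Y$ is H\"older continuous, with a fixed exponent and constant $A^C$. If $W(x,Y(x))\ge1/A$ at one point, then $W(x,Y(x))\ge1/(2A)$ on an interval of length $A^{-O(1)}$. So there is $C'$ such that
\begin{equation}
\label{near}
\int_0^1W(x,Y(x))\,dx\le A^{-C'}\quad\Longrightarrow\quad W(x,Y(x))<1/A\ \mbox{ for all }x.
\end{equation}

We first construct a potential $\hat V$, not yet normalized, and a rational $t\in[A^{-C},A^C]$ such that the corresponding functional $\hat J$ has the following gap.
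\begin{itemize}
\item If $\Phi$ is satisfiable, then $\hat J(v)\le t/2$ for some $v$ with $|v|\le A^C$ and with a terminal value $y(1)$ known in advance.
\item If $\Phi$ is unsatisfiable, then $\hat J(v)>t$ for all $v\in L^p$.
\end{itemize}

\emph{Case} (i). Here $z=I^1v=I^\nu y$. Put $t=4\lceil A^p\rceil$ and
$$
\hat V(x,y,z)=\frac t\omega\big(|y|-A(1-a(x))\big)_++M'\,W(x,z),
$$
where $M'$ is a large power of $A$. If $\Phi$ is satisfiable, take $Y$ from Lemma~\ref{tracks}(a) with $D^\nu Y(1)=0$, and put $v=Y'$. Then $z=Y$, $y=D^\nu Y$, $y(1)=0$, and
$$
\hat J(v)\le A^p+\frac t\omega\,2\omega N\cdot N^{-5}\le t/2.
$$
Conversely, let $\hat J(v)\le t$. Then $\|v\|^p\le t$, so $z$ is H\"older continuous with exponent $1-1/p$ and constant $CA$. Also $\int_0^1W(x,z)\,dx\le t/M'$, and $\int_{U_n}|y|\,dx\le\omega$ for every $n$. By \eqref{near} and Lemma~\ref{tracks}(b), $\Phi$ is satisfiable.

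\emph{Case} (ii). We use the fact that the second derivative of $|v|^p$ is not constant. By homogeneity and Taylor's formula, the function $E(s,h)=|s+h|^p-s^p-ps^{p-1}h$ satisfies
\begin{equation}
\label{breg}
c_p(s+|h|)^{p-2}h^2\le E(s,h)\le C_p(s+|h|)^{p-2}h^2,\qquad s\ge0,\ h\ne0.
\end{equation}
Let $M$ be a large power of $A$, let $\omega'=\omega/(NA^2)$, and define $v_0\ge0$ by
$$
\Big(\frac{v_0(x)}M\Big)^{p-1}=
\begin{cases}
a(x)&\mbox{if }p>2,\\
(1-a(x))\min\{1,(1-x)/\omega'\}&\mbox{if }p<2.
\end{cases}
$$
The function $b=pv_0^{p-1}$ is Lipschitz and $b(1)=0$. Hence $b=I_-^\alpha\ell$, where $\ell=-I_-^{1-\alpha}b'$ is bounded and H\"older continuous. Let $Y_0=I^\alpha v_0$, let $\pi$ denote clipping to $[-2A,2A]$, and put
$$
\hat V(x,y)=-v_0(x)^p-\ell(x)\,\pi(y-Y_0(x))+M'\,W(x,y-Y_0(x)),
$$
where the power $M'$ of $A$ is chosen after $M$. Write $v=v_0+h$ and $Y=I^\alpha h=y-Y_0$. Then $\int_0^1bh\,dx=\int_0^1\ell Y\,dx$. So, whenever $|Y|\le2A$,
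\begin{equation}
\label{ident}
\hat J(v)=\int_0^1E(v_0,h)\,dx+M'\int_0^1W(x,Y)\,dx.
\end{equation}
If $p>2$, let $t$ be a rational number between $\frac12c_p\omega M^{p-2}$ and $c_p\omega M^{p-2}$. If $p<2$, let $t=\omega$.

Suppose that $\Phi$ is satisfiable. Take $Y$ from Lemma~\ref{tracks}(a) with $Y(1)=0$, and put $h=D^\alpha Y$. Then $y(1)=Y_0(1)$. We estimate \eqref{ident} by \eqref{breg}, separately on and off the intervals $U_n'$, and obtain
$$
\hat J(v)\le
\begin{cases}
C\omega N^{-9}M^{p-2}+A^p&\mbox{if }p>2,\\
C\omega N^{-4}+CM^{p-2}A^2+C\omega'A^2&\mbox{if }p<2.
\end{cases}
$$
In both cases $\hat J(v)\le t/2$, provided that $M$ and $m$ are large.

Conversely, let $\hat J(v)\le t$. The first two terms of $\hat V$ are bounded by $A^C$, with $C$ independent of $M'$. Hence $\|v\|\le A^C$ and $\int_0^1W(x,Y)\,dx\le A^C/M'$. Since $\alpha p>1$, the function $Y$ is H\"older continuous with exponent $\alpha-1/p$ and constant $A^C$. By \eqref{near}, its graph is at distance less than $1/A$ from $\cS$, and so \eqref{ident} applies. On $U_n$ we have $E(v_0,h)\ge c_pM^{p-2}h^2$ if $p>2$, and $E(v_0,h)=|h|^p$ if $p<2$. Jensen's inequality now gives $\int_{U_n}|h|\,dx\le\omega$ for every $n$. By Lemma~\ref{tracks}(b), $\Phi$ is satisfiable.

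\emph{Normalization.} In both cases $\hat V\ge-A^C$ and $|\hat V(0)|\le A^C$. At distances at most $1$, the function $\hat V$ is H\"older continuous with a fixed exponent and constant $A^C$. We extend it to be constant in $x$ on each side of $[0,1]$. By elementary quadrature, a rational approximation of $\hat V$ at a rational point, with error at most $t/100$, can be computed in time polynomial in $A$ and the binary length of the point.

Use these approximations, on a grid of sufficiently small mesh $A^{-C}$, as the coefficients of tensor products of cubic B-splines. The resulting function $\tilde V$ is of class $C^2$, and $|\tilde V-\hat V|\le t/32$. Its first and second derivatives are bounded by $A^C$, since they are averages of difference quotients of the coefficients. In case (ii) we use only the variables $x$ and $y$.

Let $\tilde y_b$ be a rational approximation of the known terminal value. The trajectory found in the satisfiable case can be made to end at $\tilde y_b$ by adding a constant to $v$. If the approximation error is a small enough power of $1/A$, this costs at most $t/32$. Now put
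$$
V(x,y,z)=\mu^p\,\tilde V(x,y/\mu,z/\mu),\qquad y_b=\mu\tilde y_b,
$$
where $\mu$ is a power of $1/A$ for which $\mu^p$ is rational. Then $|\nabla V|\le\mu^{p-1}A^C$ and $|\nabla^2V|\le\mu^{p-2}A^C$, so the $\gamma$-H\"older constant of $\nabla V$ is at most $2\mu^{p-1-\gamma}A^C$. For a small enough $\mu=A^{-O(1)}$, the problem belongs to the stated class. By homogeneity and Lemma~\ref{basic}(i),
$$
J^*\le\tfrac9{16}\mu^pt\quad\mbox{if $\Phi$ is satisfiable},\qquad J^*\ge\tfrac{15}{16}\mu^pt\quad\mbox{otherwise}.
$$

An approximation of $J^*$ with error $\eps\le\mu^pt/8$ therefore decides $\Phi$, and we can take $\log(1/\eps)\le Cm^{1/3}$. Each query of an algorithm can be answered in time polynomial in $A$ and the length of the query and its answer. A running time $O(\exp(c\log^3(1/\eps)))$ would thus decide satisfiability in time $2^{Ccm+O(m^{1/3})}$, with $C$ independent of $c$. For small $c$ this contradicts ETH.
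\end{proof}

\begin{corollary}
Assume ETH, and let $\alpha\in(0,1)$ and $p>1/\alpha$ be rational. The problems \eqref{hard}--\eqref{norm} with $V$ independent of $z$ can be solved in polynomial time if and only if $p=2$. For $p\ne2$ they can be solved in time $\exp(O(\log^3(1/\eps)))$, but not in time $\exp(o(\log^3(1/\eps)))$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:cut}, \ref{thm:up} and \ref{thm:low}(ii).
\end{proof}

\begin{corollary}
Assume ETH, and let $\alpha\in(0,1)$ be rational, $p=2$ and $0<\gamma\le1$. Consider the problems \eqref{hard}--\eqref{norm} in which $V$ is of class $C^2$ and $\nabla V$ has $\gamma$-H\"older constant at most $1$. They can be solved in polynomial time if and only if $\gamma=1$. For $\gamma<1$ they can be solved in time $\exp(O(\log^3(1/\eps)))$, but not in time $\exp(o(\log^3(1/\eps)))$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:leg}, \ref{thm:up} and \ref{thm:low}(i).
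\end{proof}

\begin{remark}
Consider any method that solves the problems \eqref{funct}--\eqref{H} by replacing them, in polynomial time, with classical problems having $n(\eps)\ge1$ states, and then solving these in time $\eps^{-O(n(\eps))}$, as dynamic programming on a grid does. The replacement may be nonlinear and may depend on the Lagrangian. Under ETH, Theorem~\ref{thm:low} excludes $n(\eps)=o(\log^2(1/\eps))$, while Theorem~\ref{thm:up} uses $O(\log^2(1/\eps))$ states.
\end{remark}

\begin{remark}
The lower bounds are asymptotic worst-case statements, and the constants in their proofs are very large. They do not cover $|D^\alpha y|^p+V(x,y)$ with $p\ne2$ and $\alpha p\le1$. Nor do they cover $(D^\alpha y)^2+V(x,y,z)$ with $z=\int_0^xy\,dt$. For these two classes we have proved only the upper bound of Theorem~\ref{thm:up} and, for the second under a bound on the second derivatives, that of Theorem~\ref{thm:leg}.
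\end{remark}


\end{document}
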